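\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\def\tr{{\rm Tr}\,}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{Quantum estimation for non-differentiable models\\ with limited feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth one-parameter quantum model can be estimated optimally with a
single adjustment of the measuring apparatus. We ask how many adjustments a
non-differentiable model needs. Suppose that the squared Bures distance is
of order $|\theta-\theta'|^\alpha$, $0<\alpha<2$, and that $n$ copies are
measured in $k$ stages, at most $m$ copies jointly. We show that a mean
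square error of order
\[
 n^{-2/\alpha}\,(n/m)^{2/(\alpha(1+\alpha)^k)}
\]
is always attainable, and we construct one model for which this is optimal
for all $n,m,k$. Hence $\log\log(n/m)/\log(1+\alpha)+O(1)$ stages are
necessary and sufficient to guarantee the rate of collective measurements.
Even for Lipschitz models, no fixed number of stages is enough. For shift
models the answer is different, and it changes form at $\alpha=1$.
\end{abstract}

\section{Introduction}
In quantum estimation, the best measurement usually depends on the parameter
that it is meant to estimate. For a smooth model with a scalar parameter,
this circularity is harmless. One obtains a rough estimate from a small
fraction of the copies, adjusts the apparatus, and measures the other copies
one by one. This two-stage method attains the quantum Cram\'er-Rao bound
asymptotically (\cite{HM,GM,BG}).

Tsuda and Matsumoto \cite{TM} began the general theory of models that are not
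differentiable. Their lower bounds to the mean square error (MSE) use
differences of density operators, and allow rates other than $1/n$. Such
bounds have since been developed into quantum Barankin bounds
(\cite{GS,RNA}). The observable that attains a bound of this kind depends on
the true parameter and on the step of the difference. This raises a question
which, to our knowledge, has not been considered: {\it without
differentiability, is one adjustment still enough, and if not, how many are
needed?}

We answer it for models whose squared Bures distance is of order
$|\theta-\theta'|^\alpha$. With unrestricted measurements, the optimal MSE is
of order $n^{-2/\alpha}$. With a fixed number of stages, a power of $n$ can
be lost. For $\alpha=1$, for example, the best rates that can be guaranteed
with $1,2,3,\dots$ stages of single-copy measurements are
$n^{-1},n^{-3/2},n^{-7/4},\dots$. Joint measurements on blocks of $o(n)$
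copies do not restore the rate $n^{-2}$.

Several related separations are known. For a pure shift model with a
rectangular wave function, Holevo \cite{Ho} found that the optimal collective
measurement improves on position measurements by a factor of four, at the
same rate. In tomography under infidelity loss, adaptivity improves the rate
(\cite{Ma,CHL}). The effect of the block size on tomography is determined in
\cite{CLL,KLM}, with no limit on the number of stages. The closest work is
that of Goldar et al.\ \cite{Go}, where a hidden label selects which of many
incompatible observables carries a scalar parameter. There the non-adaptive
loss is a large constant in front of $1/n$, and two stages remove it. Our
models use incompatibility in a similar way, but at every scale of a single
parameter. The loss then appears in the exponent of $n$ and survives any
fixed number of stages.

Some of our tools come from classical statistics. The estimator is built from
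pairwise tests, following Le Cam and Birg\'e (\cite{LC,Bi}). Lower bounds by
nested cells, and the resulting $\log\log n$, are familiar from batched
bandits and batched optimization (\cite{PRCS,DRY}).

Section \ref{sec:pre} reviews the background and formulates the problem.
Section \ref{sec:main} states the theorems. Section \ref{sec:ex} gives
examples, including the models behind the lower bounds. The proofs are in
Section \ref{sec:proof}, and Section \ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:pre}
The parameter space is $[0,1]$. The letters $c,C$ denote positive constants
which may depend on the model, but never on $n,m,k$ or $\theta$. We write
$A\asymp B$ for $cB\le A\le CB$.

\subsection{Classical estimation theory}
Let $h(p,q)^2=\int(\sqrt p-\sqrt q)^2$ be the squared Hellinger distance. If
$h(p_\theta,p_{\theta'})^2\asymp|\theta-\theta'|^\alpha$, the minimax MSE for
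$n$ samples is of order $n^{-2/\alpha}$ (\cite{LC,IH}). Smooth families have
$\alpha=2$. Location families with jumps have $\alpha=1$, and those with
cusps or poles give the other values in $(0,2)$.

\subsection{Quantum estimation theory without smoothness assumptions}
A model is a family of density operators $\rho_\theta$ on a separable Hilbert
space. The Bures distance is defined by
$b(\rho,\sigma)^2=2-2\tr|\sqrt\rho\sqrt\sigma|$. The outcome distributions of
any POVM satisfy $h\le b$, and $b$ is the supremum of $h$ over POVMs with
finitely many outcomes (\cite{AR,FC}).

\begin{definition}\rm
Let $0<\alpha\le2$. A model has {\it order $\alpha$} if there are $a_\pm>0$
such that
\[
 a_-|\theta-\theta'|^\alpha\le b(\rho_\theta,\rho_{\theta'})^2
 \le a_+|\theta-\theta'|^\alpha\qquad(\theta,\theta'\in[0,1]).
\]
It is a {\it shift model} if $\rho_\theta=U_\theta\rho_0U_\theta^\dagger$ for
a one-parameter unitary group $U_\theta$.
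\end{definition}

Assume for the moment that $\rho_\theta>0$. Let $L^S$ and $L^R$ solve
\[
 (\rho_{\theta+\delta}-\rho_\theta)/\delta
 =\tfrac12(\rho_\theta L^S+L^S\rho_\theta)=\rho_\theta L^R,
\]
and put $J^S_{\theta,\delta}=\tr\rho_\theta(L^S)^2$ and
$J^R_{\theta,\delta}=\tr\rho_\theta L^R(L^R)^\dagger$. These are the
difference versions of Fisher information introduced in \cite{TM}. They obey
\begin{equation}\label{eq:chain}
 b(\rho_\theta,\rho_{\theta+\delta})^2\le\delta^2J^S_{\theta,\delta}
 \le\delta^2J^R_{\theta,\delta}
 =\tr\rho_\theta^{-1}(\rho_{\theta+\delta}-\rho_\theta)^2 .
\end{equation}
The first inequality holds since $h^2\le\chi^2\le\delta^2J^S_{\theta,\delta}$
for every POVM, by the Braunstein-Caves inequality \cite{BC} for the segment
joining the two states. It is shown in \cite{TM} that an unbiased estimator
on $n$ copies has variance at least
$\delta^2/((1+\delta^2J^R_{\theta,\delta})^n-1)$. If
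\begin{equation}\label{eq:J}
 \rho_\theta>0,\qquad
 \delta^2J^S_{\theta,\delta}\asymp\delta^2J^R_{\theta,\delta}
 \asymp|\delta|^\alpha ,
\end{equation}
the choice $|\delta|\asymp n^{-1/\alpha}$ gives the lower bound
$cn^{-2/\alpha}$.

\subsection{Estimators with limited feedback}
\begin{definition}\rm
Let $1\le m\le n$ and $k\ge1$. An {\it $(n,m,k)$-estimator} uses at most $n$
copies of $\rho_\theta$, in $k$ stages. At the start of a stage it chooses
disjoint blocks of unused copies, each of size at most $m$, and an arbitrary
POVM on each block. These choices, including the number of blocks, may depend
on a random seed and on the outcomes of earlier stages. The estimate
$\hat\theta$ is a function of the seed and all outcomes. We put
\[
 R(n,m,k)=\inf\sup_{\theta\in[0,1]}E_\theta(\hat\theta-\theta)^2,
\]
where the infimum is over all $(n,m,k)$-estimators.
\end{definition}

No unbiasedness is required. The two-stage method has $m=1$ and $k=2$, while
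$m=n$ allows every collective measurement. Since
$b(\rho^{\otimes n},\sigma^{\otimes n})^2\le nb(\rho,\sigma)^2$, the usual
two-point argument gives $R(n,m,k)\ge cn^{-2/\alpha}$ for every model of
order $\alpha$.

\section{New bounds for non-differentiable models}\label{sec:main}
For $0\le\kappa<1$, define
\[
 r_\kappa(n,m,k)=n^{-2/\alpha}(n/m)^{2\kappa^k/\alpha}.
\]
The second factor is the loss relative to collective measurements. Each
further stage multiplies its logarithm by $\kappa$.

\subsection{General models}
\begin{theorem}\label{th:up}
Let $0<\alpha\le2$ and $\kappa=1/(1+\alpha)$. Every model of order $\alpha$
satisfies
\[
 R(n,m,k)\le C\,r_\kappa(n,m,k)\qquad\mbox{for all }n,m,k,
\]
where $C$ depends only on $\alpha$ and $a_\pm$.
\end{theorem}

\begin{theorem}\label{th:low}
Let either $0<\alpha<2$ and $\kappa=1/(1+\alpha)$, or $\alpha=2$ and
$0<\kappa<1/3$. There is a model of order $\alpha$ satisfying
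{\rm(\ref{eq:J})} such that
\[
 R(n,m,k)\ge c\,r_\kappa(n,m,k)\qquad\mbox{for all }n,m,k.
\]
\end{theorem}

The loss is bounded exactly when $\kappa^k\log(n/m)$ is bounded. This gives
the number of stages.

\begin{corollary}
Let $0<\alpha<2$ and $m_n\le n/3$. Then $R(n,m_n,k_n)=O(n^{-2/\alpha})$ holds
for every model of order $\alpha$ if and only if
\[
 k_n\ge\frac{\log\log(n/m_n)}{\log(1+\alpha)}-O(1).
\]
\end{corollary}

\begin{remark}\rm
For $\alpha=2$, the quantities $J^S_{\theta,\delta}$ and
$J^R_{\theta,\delta}$ in Theorem \ref{th:low} are bounded above and below, as
in a smooth model. Yet no fixed number of stages, with blocks of size $o(n)$,
gives an MSE of order $1/n$.
\end{remark}

\begin{remark}\rm
The estimator of Theorem \ref{th:up} uses only single-copy measurements and
classical feedback inside each block. Theorem \ref{th:low} allows entangled
measurements on the blocks. In the worst case, therefore, entanglement inside
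a block is worth no more than feedback inside it.
\end{remark}

\subsection{Shift models}
\begin{theorem}\label{th:shift}
Let $0<\alpha\le2$, and put
\[
 \kappa_*=\begin{cases}1/(1+\alpha)&(0<\alpha\le1),\\
 1-\alpha/2&(1\le\alpha\le2).\end{cases}
\]
\begin{itemize}
\item[\rm(i)] Every shift model of order $\alpha$ satisfies
$R(n,m,k)\le Cr_{\kappa_*}(n,m,k)$ for all $n,m,k$.
\item[\rm(ii)] For $0<\alpha<2$, $\alpha\ne1$, there is a shift model of
order $\alpha$ satisfying {\rm(\ref{eq:J})} such that
$R(n,1,k)\ge cr_{\kappa_*}(n,1,k)$ for all $n,k$. For $\alpha=1$ there is
such a model with $R(n,1,k)\ge c_\kappa r_\kappa(n,1,k)$ for every
$\kappa<1/2$.
\end{itemize}
\end{theorem}

Thus symmetry does not improve the worst exponent when $\alpha\le1$, and it
does when $\alpha>1$. For a shift model of order 2, one stage already gives
the rate $1/n$.

\section{Examples}\label{sec:ex}
\subsection{Models for which one stage is enough}
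If a single POVM satisfies $h\ge cb$ for all pairs of states in the model,
the classical theory gives $R(n,1,1)\asymp n^{-2/\alpha}$. This applies to
commuting models. It also applies to finite-dimensional models with
$\rho_\theta>0$, by compactness and informational completeness of a suitable
POVM. So the models in Theorem \ref{th:low} must be infinite-dimensional.

It applies to pure state models as well (compare \cite{Se}). Take independent
standard complex Gaussian variables $Z_i$, and embed the Hilbert space in
$L^2$ of their probability space by $\psi\mapsto\sum\psi_iZ_i$. This defines
a POVM with outcome density $|\sum\psi_iZ_i|^2$. Up to phases, two unit
vectors have the form $e\cos t\pm e'\sin t$, with $e,e'$ orthonormal and
$0\le t\le\pi/4$. Their densities differ by $2\sin2t\,{\rm Re}(\bar ZZ')$,
with $Z,Z'$ independent standard Gaussians. Hence
$h\ge\frac12\|p-q\|_1=c\sin2t$, whereas $b=2\sin t$.

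\subsection{A qubit model with kinks}\label{sec:qubit}
With Pauli matrices $\sigma_x,\sigma_y$, let
\[
 \rho(x,y)=\tfrac12\big(I+\cos y\,(\sigma_x\cos x+\sigma_y\sin x)\big),
 \qquad0\le x,y\le1 .
\]
The qubit formula
$(\tr|\sqrt\rho\sqrt{\rho'}|)^2=\tr\rho\rho'+2\sqrt{\det\rho\det\rho'}$ shows
that $b$ is comparable to the distance on the sphere with longitude $x$ and
latitude $y$, and so to the Euclidean distance in $(x,y)$.

A {\it tooth} of size $s$ is the path that goes up, right, down and right,
each time by $s$. Starting at the origin, join $N_l=\lceil2^l/l^2\rceil$
teeth of size $s_l=c2^{-l}$ for $l=1,2,\dots$, where $c$ makes the total
length 1. Let $\rho_\theta$ be the state at arc length $\theta$. An arc that
contains no whole horizontal edge is monotone in both coordinates. Any other
arc has horizontal extent comparable to its length. So the model has order 2.

\begin{proposition}\label{prop:qubit}
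For this model and $n\ge2$, $R(n,1,1)\ge c(n\log^2n)^{-2/3}$.
\end{proposition}

Thus the one-stage rate $n^{-2/3}$ of Theorem \ref{th:up} is sharp up to a
logarithm, already on a qubit. The mechanism is that of \cite{Ma}: a small
eigenvalue is visible only in a well aligned basis.

\subsection{A fermionic shift model}\label{sec:fermi}
The remaining examples are direct sums of finite-dimensional {\it sectors},
\begin{equation}\label{eq:sum}
 \rho_\theta=\bigoplus_e\frac{p_e}{d_e}\Big(I+\frac12X_e(\theta)\Big).
\end{equation}
Here $p_e>0$, $\sum p_e=1$, and $X_e(\theta)$ is a traceless hermitian
$d_e\times d_e$ matrix of norm at most 1. For such a model,
\begin{equation}\label{eq:dist}
 b(\rho_\theta,\rho_{\theta+\delta})^2\asymp\delta^2J^S_{\theta,\delta}
 \asymp\delta^2J^R_{\theta,\delta}\asymp
 \sum_e\frac{p_e}{d_e}\tr\big(X_e(\theta+\delta)-X_e(\theta)\big)^2 .
\end{equation}
Indeed, let $\tau=\bigoplus_e(p_e/d_e)I$ and
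$\Delta=\rho_{\theta+\delta}-\rho_\theta$. Since
$\tau/2\le\rho_\theta\le3\tau/2$, the last term in (\ref{eq:chain}) is at
most $2\tr\tau^{-1}\Delta^2$. Measuring in a common eigenbasis of $\tau$ and
$\Delta$ gives $h^2\ge\frac16\tr\tau^{-1}\Delta^2$.

Now let $0<\alpha<2$. For $N=1,2,4,\dots$, take a sector of weight
$(1-2^{-\alpha})N^{-\alpha}$ and dimension $2^N$. On it take mutually
anticommuting hermitian unitaries $\gamma_q,\gamma'_q$ $(1\le q\le N)$, and put
\[
 X_N(\theta)=\frac1{\sqrt N}\sum_{q=1}^N
 (\gamma_q\cos q\theta+\gamma'_q\sin q\theta).
\]
Then $X_N(\theta)^2=I$. This is a shift model, where $U_\theta$ acts on the
sector as the free fermion evolution
$\exp(-\frac\theta2\sum_qq\gamma_q\gamma'_q)$. We have
\[
 2^{-N}\tr(X_N(\theta+\delta)-X_N(\theta))^2
 =\frac4N\sum_{q=1}^N\sin^2\frac{q\delta}2 .
\]
This is at most $4\min(1,N|\delta|)^2$, and it is at least $c$ when
$1/2<N|\delta|\le1$. By (\ref{eq:dist}), the model has order $\alpha$ and
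satisfies (\ref{eq:J}). It is the model of Theorem \ref{th:shift} (ii).

\subsection{Staircase models}\label{sec:stair}
Two changes are needed for Theorem \ref{th:low}. First, the observables
$\gamma_q\otimes\gamma_q$ commute, so anticommutation gives no protection
against joint measurements. We use instead matrices that remain incompatible
in the presence of any auxiliary system of a prescribed dimension.

\begin{lemma}\label{lem:mat}
There is an absolute constant $c_0>0$ with the following property. For all
integers $N,d'\ge1$, there are an integer $d$ and traceless hermitian
$d\times d$ matrices $A_0,\dots,A_N$ such that
\[
 \frac1d\tr\Big(\sum_ax_aA_a\Big)^2\ge c_0\sum_ax_a^2,\qquad
 \Big\|\sum_aA_a\otimes C_a\Big\|^2\le\sum_a\|C_a\|^2
\]
for all real $x_a$ and all hermitian $C_a$ of a common size at most $d'$.
\end{lemma}

Fix an integer $B\ge3$ and put $\beta=\log(B-1)/\log B$. The sectors are the
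pairs $e=(l,i)$ with $l\ge0$ and $1\le i\le B^l$, in lexicographic order. We
call $l$ the {\it level} of $e$. Choose $A_{e,0},\dots,A_{e,B^l}$ recursively
by Lemma \ref{lem:mat}, with
\begin{equation}\label{eq:side}
 d'=\big(\max_{e'<e}d_{e'}\big)^{B^{2l}}
\end{equation}
($d'=1$ for the first sector). Let $\varphi_a(u)=\max(0,1-|u-a|)$. Given
continuous non-decreasing functions $u_l:[0,1]\to[0,B^l]$, define a model
(\ref{eq:sum}) by
\[
 p_e=(1-B^{-\alpha})B^{-\alpha l-l},\qquad
 X_e(\theta)=\sum_a\varphi_a(u_l(\theta))A_{e,a}.
\]
The levels $l\ge L$ have total weight $B^{-\alpha L}$. Since
$\sum_a(\varphi_a(u)-\varphi_a(u'))^2\asymp\min(1,|u-u'|)^2$, the right side
of (\ref{eq:dist}) is comparable, for $\delta>0$, to
\begin{equation}\label{eq:stair}
 \sum_{l\ge0}B^{-\alpha l}\min\big(1,u_l(\theta+\delta)-u_l(\theta)\big)^2 .
\end{equation}

Second, we make $u_l$ locally constant on a large set, so that the low levels
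reveal nothing about small displacements. Write numbers in base $B$. A
{\it cell of generation $L$} is the interval of length $B^{-L}$ obtained by
fixing the first $L$ digits.

\subsubsection*{The case $\alpha<2$}
Choose $B$ with $2\beta>\alpha$. Let $F$ be the distribution function of a
number in $[0,1]$ whose digits are independent and uniform on
$\{1,\dots,B-1\}$. It is H\"older continuous with exponent $\beta$, and it is
constant on each cell that has a digit 0. Extend it by $F(v+1)=F(v)+1$, and
put
\[
 u_l(\theta)=F(B^l\theta).
\]
Then (\ref{eq:stair}) is at most
$C\sum_lB^{-\alpha l}\min(1,B^l\delta)^{2\beta}\le C\delta^\alpha$. The first
term with $B^l\delta\ge1$ is at least $c\delta^\alpha$. So the model has
order $\alpha$ and satisfies (\ref{eq:J}).

\subsubsection*{The case $\alpha=2$}
Let $\Omega_l$ be the set of numbers whose first digit 0 is in position
$l+1$, and put
\[
 u_l(\theta)=B^{l+1}\,|\Omega_l\cap[0,\theta]|,
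\]
where $|\cdot|$ is Lebesgue measure. The $\Omega_l$ are disjoint, so
(\ref{eq:stair}) is at most $B^2\delta^2$. The interval
$[\theta,\theta+\delta]$ contains a cell of some generation $L$ with
$B^{-L}\ge\delta/(2B)$. If that cell has a digit 0, it lies in some
$\Omega_l$ with $l<L$, and $u_l$ increases by $B^{l+1-L}$ on it. Otherwise
$u_L$ increases by 1 on it. In both cases (\ref{eq:stair}) is at least
$B^{-2L}$. So the model has order 2 and satisfies (\ref{eq:J}).

\section{Proofs}\label{sec:proof}
In every proof there is an exponent $\lambda\ge0$ with the following role.
When $\theta$ is known to within $w$, one copy gives information of order
$s^\alpha(s/w)^\lambda$ about displacements of size $s\le w$. Given $\lambda$,
put $\kappa=\lambda/(\alpha+\lambda)$ and define
$\delta_0\ge\dots\ge\delta_k$ by $n\delta_j^\alpha=(n/m)^{\kappa^j}$, with
$\kappa^0=1$. Then
\begin{equation}\label{eq:scales}
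 \delta_0=m^{-1/\alpha},\qquad
 \delta_j^\alpha(\delta_j/\delta_{j-1})^\lambda=1/n,\qquad
 \delta_k^2=r_\kappa(n,m,k).
\end{equation}

\subsection{Proofs of Theorem \ref{th:up} and Theorem \ref{th:shift} (i)}
We may assume $a_+\ge2$. For a shift model,
$b(\rho_\theta,\rho_{\theta'})^2\le a_+|\theta-\theta'|^\alpha$ then holds for
all real $\theta,\theta'$. Fix a power of two $\eta\le1/16$ with
$a_+(4\eta)^\alpha\le a_-/200$.

\begin{lemma}\label{lem:test}
For distinct $x,y\in[0,1]$ there are a POVM on one copy and a function
$Y_{x,y}=-Y_{y,x}$ of its outcome, with values in $[-1,1]$, such that
\begin{align*}
 E_\theta Y_{x,y}&\ge c|x-y|^\alpha&&\mbox{if }|\theta-x|\le4\eta|x-y|,\\
 E_\theta Y_{x,y}^2&\le C(|x-y|+|\theta-x|)^\alpha&&\mbox{for all }\theta.
\end{align*}
For a shift model, $\theta$ may be any real number.
\end{lemma}
\pf
Choose a finite POVM whose distributions $p,q$ at $x,y$ satisfy
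$h^2\ge b^2/2$. Put $Y=(p-q)/(p+q)$, with $0/0=0$, and
$\Lambda=\sum(p-q)^2/(p+q)$. Since $h^2\le\Lambda\le2h^2$,
\[
 \tfrac12a_-|x-y|^\alpha\le\Lambda\le2a_+|x-y|^\alpha .
\]
Also $E_xY=-E_yY=\Lambda/2$ and $E_xY^2+E_yY^2=\Lambda$. Let $p'$ be the
distribution at $\theta$, and let $b'=b(\rho_\theta,\rho_x)$. Then
$\|Y\sqrt{p'}\|_2\le\sqrt\Lambda+b'$, which is the second claim. By Schwarz's
inequality,
\[
 |E_\theta Y-E_xY|\le\|Y(\sqrt{p'}+\sqrt p)\|_2\,\|\sqrt{p'}-\sqrt p\|_2
 \le(2\sqrt\Lambda+b')b'.
\]
If $|\theta-x|\le4\eta|x-y|$, then $b'\le\sqrt\Lambda/10$, and so
$E_\theta Y\ge\Lambda/4$. The argument is symmetric in $x$ and $y$.
\eop

A {\it scale} is one of the numbers $1,1/2,1/4,\dots$. For a scale $s$, an
{\it $s$-pair} is an ordered pair $x,y\in\eta s\mathbb Z\cap[0,1]$ with
$s/4\le|x-y|\le2s$. Each point belongs to at most $C$ such pairs. In the rest
of this subsection, either $\lambda=1$, or the model is a shift model and
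$\lambda=2-\alpha$. These choices give $\kappa=1/(1+\alpha)$ and
$\kappa=1-\alpha/2$, respectively.

\begin{lemma}\label{lem:window}
For scales $s\le w$ and $g\in[0,1]$, there are a POVM $M_{g,s,w}$ on one copy
and functions $S_{x,y}=-S_{y,x}$ of its outcome, indexed by the $s$-pairs,
such that $|\theta-x|\le\eta s$ implies
\[
 E_\theta e^{-S_{x,y}}\le
 1-c\,s^\alpha(s/w)^\lambda\,{\bf 1}\{|\theta-g|\le w\}.
\]
\end{lemma}
\pf
Call an $s$-pair {\it near} if both points are within $4w$ of $g$. If
$|\theta-x|\le\eta s$ and $|\theta-g|\le w$, then $(x,y)$ is near. So we may
put $S=0$ for the other pairs. We use $e^{-u}\le1-u+u^2$ for $|u|\le1$.

For $\lambda=1$, choose one of the at most $Cw/s$ unordered near pairs
uniformly at random, and apply the POVM of Lemma \ref{lem:test}. Put
$S_{x,y}=c_1Y_{x,y}$ for the chosen pair, and $S=0$ for the others. For a
small constant $c_1$, Lemma \ref{lem:test} gives
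$E_\theta e^{-c_1Y_{x,y}}\le1-cs^\alpha$. The claim follows.

For a shift model, the same POVM works if $s>\eta w$, since then
$s/w\asymp1$. Let $s\le\eta w$, $Y=Y_{w,0}$ and $f(v)=E_vY$. Draw $V$
uniformly from $[g-5w,g+5w]$, apply $U_{-V}$ to the copy, and measure $Y$.
For a near pair with $x<y$, put $Y'=Y\,{\bf 1}\{x-w\le V\le x\}$. Its mean is
\[
 \Phi(\theta)=\frac1{10w}\int_{\theta-x}^{\theta-x+w}f(v)\,dv .
\]
For $|\theta-x|\le4\eta w$, Lemma \ref{lem:test} gives
\[
 \Phi'(\theta)=\frac{f(\theta-x+w)-f(\theta-x)}{10w}\ge cw^{\alpha-1},
 \qquad E_\theta Y'^2\le Cw^\alpha .
\]
This range of $\theta$ contains $[x-\eta s,y+\eta s]$. Define
\[
 S_{y,x}=-S_{x,y}=c_1\frac sw\Big(Y'-\Phi\Big(\frac{x+y}2\Big)\Big).
\]
If $|\theta-y|\le\eta s$, then $\theta-(x+y)/2\ge s/16$. Hence $S_{y,x}$ has
mean at least $cc_1s^2w^{\alpha-2}$, second moment at most
$Cc_1^2s^2w^{\alpha-2}$, and modulus at most $2c_1$. The same holds for
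$S_{x,y}$ if $|\theta-x|\le\eta s$. A small $c_1$ gives the claim.
\eop

The next lemma describes one stage. Each copy comes with a preliminary guess
of $\theta$. The error depends sublinearly on the errors of the guesses. For
this reason no logarithms appear, and the constants do not grow with $k$.

\begin{lemma}\label{lem:stage}
Let $\gamma=(\lambda+\alpha/4)/(\lambda+3\alpha/4)<1$. Let
$0<\delta\le\epsilon$, $N\ge\epsilon^\lambda\delta^{-\alpha-\lambda}$ and
$g_1,\dots,g_N\in[0,1]$. There is an estimator $\hat\theta\in[0,1]$ which
measures $N$ copies separately, the $i$-th by a POVM depending only on
$g_i,\delta,\epsilon$, and has the following property. If $z\ge1$ and at
least half of the $g_i$ satisfy $|g_i-\theta|\le z\epsilon$, then
\[
 E_\theta(\hat\theta-\theta)^2\le Cz^{2\gamma}\delta^2 .
\]
\end{lemma}
\pf
The case $\delta>1$ is trivial. If $\epsilon>1\ge\delta$, we may replace both
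$\epsilon$ and $z$ by 1. So let $\epsilon\le1$.

Independently for each $i$, choose scales $s\ge\delta$ and
$w\ge\max(s,\epsilon)$ with probability
\[
 (1-2^{-\alpha/4})^2(\delta/s)^{\alpha/4}(\epsilon/w)^{\alpha/4},
\]
and apply $M_{g_i,s,w}$. With the remaining probability, discard the copy.
For an $s$-pair, let $T^s_{x,y}$ be the sum of $S_{x,y}$ over the copies for
which $s$ was chosen.

Let $\pi_s(u)$ be $u$ rounded down to $\eta s\mathbb Z$. Say that $u$
{\it loses at scale $s$} if $T^s_{\pi_s(u),y}\le0$ for some $s$-pair
$(\pi_s(u),y)$. Let $\ell(u)$ be the largest scale $s\ge\delta$ at which $u$
loses, or $\delta$ if there is none. This is a step function on $[0,1]$. Let
$\hat\theta$ be its smallest minimizer.

Suppose that $|\hat\theta-\theta|>\delta$, and take the scale with
$s/2<|\hat\theta-\theta|\le s$. Then $\pi_s(\theta),\pi_s(\hat\theta)$ form
an $s$-pair. By antisymmetry, one of $\theta,\hat\theta$ loses at scale $s$.
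Since $\ell(\hat\theta)\le\ell(\theta)$, we always have
\begin{equation}\label{eq:ell}
 |\hat\theta-\theta|\le\ell(\theta).
\end{equation}

Consider a scale $s=t\delta$ with $t\ge z^\gamma$. Let $w$ be the smallest
scale not less than $\min(1,\max(s,z\epsilon))$. Then
$w\le2\epsilon\max(t,z)$, and at least half of the $g_i$ are within $w$ of
$\theta$. The probability of choosing $(s,w)$, multiplied by
$s^\alpha(s/w)^\lambda$, is at least
\[
 c\,\delta^{\alpha+\lambda}\epsilon^{-\lambda}\,
 t^{\lambda+3\alpha/4}\max(t,z)^{-\lambda-\alpha/4}
 \ge\frac cN\,(t/z^\gamma)^{\alpha/2}.
\]
Use $P(T\le0)\le Ee^{-T}$, independence, Lemma \ref{lem:window} and a union
bound over $y$. They show that $\theta$ loses at scale $s$ with probability
at most $C\exp(-c(t/z^\gamma)^{\alpha/2})$. Summing over the scales gives
$E_\theta\ell(\theta)^2\le Cz^{2\gamma}\delta^2$, and (\ref{eq:ell})
finishes the proof.
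\eop

We now prove $R\le Cr_\kappa$. We may assume $k\le n$, since
$r_\kappa(n,m,n)\le Cn^{-2/\alpha}$. Put
$\epsilon_j=2^{(k-j)/\alpha}\delta_j$. In stage $j$, apply Lemma
\ref{lem:stage} with $(\delta,\epsilon)=(\epsilon_j,\epsilon_{j-1})$ to obtain
$\hat\theta_j$. By (\ref{eq:scales}), this takes
$n_j=\lceil2^{\lambda/\alpha}2^{j-k}n\rceil$ copies, and $\sum n_j\le Cn$.
For $j\ge2$, let all guesses be $\hat\theta_{j-1}$. Put
\[
 Z_j^2=\max\big(1,(\hat\theta_j-\theta)^2/\epsilon_j^2\big)\quad(j\ge1),
 \qquad Z_0^2=\max(1,2v/\epsilon_0^2),
\]
where $v$ is the average of $(g_i-\theta)^2$ in stage 1. At least half of the
guesses in stage $j$ are within $Z_{j-1}\epsilon_{j-1}$ of $\theta$.
Conditioning on the guesses and using Jensen's inequality, we get
$EZ_j^2\le C(EZ_{j-1}^2)^\gamma$. Therefore
\begin{equation}\label{eq:rec}
 E_\theta(\hat\theta_k-\theta)^2\le
 \max\big(EZ_0^2,\,C^{1/(1-\gamma)}\big)\,r_\kappa(n,m,k).
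\end{equation}

Let $m=1$. Then $\epsilon_0\ge1$, so arbitrary first guesses give
$Z_0^2\le2$. We have used at most $C_1n$ copies, for a constant $C_1$.
Replacing $n$ by $\lfloor n/C_1\rfloor$ changes only the constant in
(\ref{eq:rec}), and the case $n<C_1$ is trivial. This proves the bound for
$m=1$. In particular,
\begin{equation}\label{eq:full}
 R(n,1,n)\le Cn^{-2/\alpha}.
\end{equation}

Let $m\ge2$ and $m'=\lfloor m/2\rfloor$. In stage 1 use
$\lceil n_1/m'\rceil$ blocks of $2m'$ copies. In each block, apply the
estimator of (\ref{eq:full}) to $m'$ copies, and use its value as the guess
for the other $m'$ copies. All this is one POVM on the block. By
(\ref{eq:full}), $Ev\le C\delta_0^2$, so $EZ_0^2\le C$. Again we have used at
most $C_1n$ copies. If $n\ge C_1m$, replace $n$ by $\lfloor n/C_1\rfloor$. If
$n<C_1m$, apply (\ref{eq:full}) inside a single block of $m$ copies.
\eop

\subsection{A lower bound for $k$ stages}
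Write $D_M(\sigma\|\rho)$ for the relative entropy between the outcome
distributions of a POVM $M$ in the states $\sigma$ and $\rho$.

\begin{lemma}\label{lem:elim}
Let $\theta\in[0,1]$ be random. Let $\xi_0,\dots,\xi_k$ be finite-valued
functions of $\theta$, where $\xi_0$ is constant and $\xi_j$ determines
$\xi_{j-1}$. Let $\sigma_j$ be a state depending only on $\xi_j$. Assume
that, for $1\le j\le k$, $t\le m$ and every POVM $M$ on $t$ copies,
\begin{equation}\label{eq:info}
 E\big[D_M(\sigma_j^{\otimes t}\|\rho_\theta^{\otimes t})\,\big|\,\xi_{j-1}\big]
 \le Kt/n .
\end{equation}
Assume also that $\Pr(|\theta-x|\le\zeta\mid\xi_k)\le1/2$ for every $x$. Then
$R(n,m,k)\ge\frac14e^{-2K}\zeta^2$.
\end{lemma}
\pf
Fix an estimator. Let $P$ be the joint law of $\theta$, the seed and the
outcomes. Let $Q$ be their law when each copy used in stage $j$ is replaced
by $\sigma_j$. Under $Q$, the data before stage $j$ are independent of
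$\theta$ given $\xi_{j-1}$. Hence so are the blocks and POVMs of stage $j$.
The chain rule and (\ref{eq:info}) give
\[
 D(Q\|P)\le(K/n)\,E_Q[\mbox{number of copies used}]\le K .
\]
Under $Q$, $\hat\theta$ is independent of $\theta$ given $\xi_k$. So the event
$A=\{|\hat\theta-\theta|>\zeta\}$ has $Q(A)\ge1/2$. By monotonicity of
relative entropy, $K\ge-Q(A)\log P(A)-\log2$. Thus $P(A)\ge e^{-2K}/4$.
\eop

To verify (\ref{eq:info}), we write a POVM on $\mathbb C^d$ as
$M({\rm d}o)=d\,\omega_o\,\mu({\rm d}o)$, where $\mu$ is a probability
measure and each $\omega_o$ is a state. For states $W/d$ and $W'/d$, the
inequality $D\le\chi^2$ reads
\begin{equation}\label{eq:chi}
 D_M(W'/d\,\|\,W/d)\le
 \int\frac{(\tr\omega_o(W-W'))^2}{\tr\omega_oW}\,\mu({\rm d}o).
\end{equation}

\subsection{Proof of Lemma \ref{lem:mat}}
We use a moment comparison in the manner of Haagerup and Thorbj{\o}rnsen
\cite{HT}. Let $G_0,\dots,G_N$ be independent $q\times q$ matrices from the
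Gaussian unitary ensemble, with entries of variance $1/q$. The standard tail
bound $P(\|G_0\|>t)\le e^{-cqt^2}$ for $t\ge C$ (\cite[Section 4.4]{Ve})
gives $E\|G_0\|^{2q}\le K_0^{2q}$ with an absolute constant $K_0$.

Fix hermitian $d'\times d'$ matrices with $\sum\|C_a\|^2\le1$. Smaller
matrices can be padded with zeros. By Wick's formula,
\[
 E\,\tr\Big(\sum_aG_a\otimes C_a\Big)^{2q}
 =\sum_\pi w_\pi\sum_{(a_i)}\tr C_{a_1}\cdots C_{a_{2q}} .
\]
Here $\pi$ runs over the pairings of $\{1,\dots,2q\}$, and $(a_i)$ runs over
the sequences that are constant on each pair. The weights satisfy
$w_\pi\ge0$ and $\sum w_\pi=E\,\tr G_0^{2q}$. Each inner sum has modulus at
most $d'(\sum\|C_a\|^2)^q\le d'$. Markov's inequality gives
\[
 P\Big(\Big\|\sum_aG_a\otimes C_a\Big\|>2K_0\Big)\le d'q\,4^{-q}.
\]
Apply this to a finite $1/2$-net of the unit ball of the norm
$(\sum\|C_a\|^2)^{1/2}$. The net does not depend on $q$. So, with probability
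tending to 1 as $q\to\infty$, the linear map $(C_a)\mapsto\sum G_a\otimes C_a$
has norm at most $4K_0$. Also, the Gram matrix $(q^{-1}\tr G_aG_b)_{a,b}$
tends to the identity in probability. Take a realization for which the norm
bound holds and the Gram matrix is at least $I/2$. Then
$A_a=(G_a\oplus(-G_a))/(4K_0)$ has the required properties, with
$c_0=1/(32K_0^2)$.
\eop

\subsection{Proof of Theorem \ref{th:low}}
Take the models of Section \ref{sec:stair}. Let $\lambda=1$ if $\alpha<2$,
and $\lambda=\beta$ if $\alpha=2$. In the second case
$\lambda/(2+\lambda)\to1/3$ as $B\to\infty$, and $r_\kappa$ is non-decreasing
in $\kappa$. So it suffices to prove $R(n,m,k)\ge c\delta_k^2$.

Let $L_j$ be the least integer with $B^{-L_j}\le\delta_j$. Then
$0\le L_0\le\dots\le L_k$ and $m\le B^{\alpha L_0}$. Let $\xi_j$ be the first
$L_j$ digits of $\theta$. Choose the digits independently, as follows.
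\begin{itemize}
\item If $\alpha<2$, the digits in positions $1,\dots,L_0$ and
$L_1,\dots,L_k$ are 0. The others are uniform on $\{0,\dots,B-1\}$.
\item If $\alpha=2$, the digits in positions $1,\dots,L_0$ are 1. The others
are uniform on $\{1,\dots,B-1\}$.
\end{itemize}
These distributions have three properties.
\begin{itemize}
\item[(a)] If $l<L_j$, then $u_l(\theta)$ is a function of $\xi_j$.
\item[(b)] If $l\ge L_j$, then for each $a$ at most two values of $\xi_j$ are
compatible with $\varphi_a(u_l(\theta))\ne0$.
\item[(c)] Given $\xi_{j-1}$, the word $\xi_j$ is uniform on $N_j$ values,
where $B^{\lambda(L_j-L_{j-1})-1}\le N_j\le B^{L_j}$. It is independent of the
later digits.
\end{itemize}
Property (c) is immediate. For $\alpha<2$, (a) holds since digit $L_j$ is 0.
Property (b) holds since $u_l$ maps the cells of generation $L_j$ onto
consecutive non-degenerate intervals with integer endpoints. For $\alpha=2$,
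$u_l(\theta)$ is the rank of the first $l$ digits of $\theta$ among the words
of length $l$ without a 0. This gives both (a) and (b).

Let $\sigma_j$ be $\rho_\theta$ with $X_e$ replaced by 0 on all levels
$l\ge L_j$. By (a), it depends only on $\xi_j$. We claim that, for $t\le m$,
\begin{equation}\label{eq:claim}
 E\big[D_M(\sigma_j^{\otimes t}\|\rho_\theta^{\otimes t})\,\big|\,\xi_{j-1}\big]
 \le Ct\,B^{-\alpha L_j}/N_j .
\end{equation}
By (c) and (\ref{eq:scales}), the right side is at most $Ct/n$. Given
$\xi_k$, the variable $B^{L_k}\theta$ is a translate of a fixed atomless
random variable. So Lemma \ref{lem:elim} applies with
$\zeta=cB^{-L_k}\ge c\delta_k/B$, and the theorem follows from
(\ref{eq:claim}).

To prove (\ref{eq:claim}), fix $\xi_{j-1}$. In both states, the sectors of
the $t$ copies are independent with distribution $(p_e)$. By joint convexity
of relative entropy, we may fix these sectors and average over them at the
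end.

By (a), a copy of level less than $L_{j-1}$ is in a fixed state, the same for
$\sigma_j$ and $\rho_\theta$. We absorb it into $M$. Call the other copies
{\it active}, and let $\nu$ be their number. Call a copy {\it fine} if its
level is at least $L_j$. If no copy is fine, the relative entropy is 0.

For a set $J$ of active copies, let $X_J(\theta)$ be the tensor product of
their matrices $X_e(\theta)$, with the identity on the other copies. In
(\ref{eq:chi}) we have
\begin{equation}\label{eq:expand}
 W\ge2^{-\nu}I,\qquad W-W'=\sum_J2^{-|J|}X_J(\theta),\qquad
 \sum_J2^{-|J|}\le(3/2)^\nu,
\end{equation}
where $J$ runs over the sets containing a fine copy. Since $\|X_J\|\le1$, the
relative entropy is always at most $2^\nu(3/2)^{2\nu}\le5^\nu$.

Suppose now that the fine copies lie in distinct sectors. Fix the digits
after position $L_j$, and let $\theta_1,\dots,\theta_{N_j}$ be the possible
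values of $\theta$. Each $J$ in (\ref{eq:expand}) has a unique copy $i$ whose
sector $e$ comes last, and its level $l$ is at least $L_j$. The other copies
in $J$ lie in earlier sectors, and their number is less than $m\le B^{2l}$.
Their joint dimension is therefore at most (\ref{eq:side}). For a real unit
vector $(x_v)$, we have on the copies in $J$
\[
 \sum_vx_vX_J(\theta_v)=\sum_aA_{e,a}\otimes C_a,\qquad
 C_a=\sum_vx_v\,\varphi_a(u_l(\theta_v))\,X_{J\setminus\{i\}}(\theta_v).
\]
By (b), each $C_a$ has at most two non-zero terms. Hence
\[
 \sum_a\|C_a\|^2\le2\sum_vx_v^2\sum_a\varphi_a(u_l(\theta_v))^2\le2 .
\]
Lemma \ref{lem:mat} gives $\|\sum_vx_vX_J(\theta_v)\|^2\le2$. Since $(x_v)$
is arbitrary,
\[
 \sum_v\big(\tr\omega X_J(\theta_v)\big)^2\le2
 \qquad\mbox{for every state }\omega .
\]
By (\ref{eq:chi}), (\ref{eq:expand}) and Minkowski's inequality, the relative
entropy averaged over $\theta$ is at most $2\cdot5^\nu/N_j$.

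It remains to average over the sectors. Let $\nu_1$ be the number of fine
copies, and $\nu_2$ the number of pairs of fine copies sharing a sector. We
have shown that the left side of (\ref{eq:claim}) is at most
$2E[5^\nu\nu_1]/N_j+E[5^\nu\nu_2]$. A copy is active with probability
$B^{-\alpha L_{j-1}}\le1/m$, and $(1+4/m)^t\le{\rm e}^4$. Therefore
\begin{align*}
 E[5^\nu\nu_1]&\le5{\rm e}^4\,tB^{-\alpha L_j},\\
 E[5^\nu\nu_2]&\le25{\rm e}^4\,t^2\sum_{e:\,l\ge L_j}p_e^2
 \le25{\rm e}^4\,t^2B^{-2\alpha L_j-L_j}.
\end{align*}
Since $tB^{-\alpha L_j}\le1$ and $N_j\le B^{L_j}$, this proves
(\ref{eq:claim}).
\eop

\subsection{Proof of Theorem \ref{th:shift} (ii)}
Take the model of Section \ref{sec:fermi} and $m=1$. Let
$\lambda=\min(1,2-\alpha)$ if $\alpha\ne1$. If $\alpha=1$, let $\lambda$ be
any number in $(0,1)$. Let $\theta$ be uniform on $[0,1]$, and let $\xi_j$ be
its first $L_j$ binary digits, where $L_j$ is the least integer with
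$2^{-L_j}\le\delta_j$. Put $\sigma_j=E[\rho_\theta|\xi_j]$, $s=2^{-L_j}$ and
$w=2^{-L_{j-1}}$.

For a state $\omega$ on sector $N$, let $f(\theta)=\tr\omega X_N(\theta)$. A
real combination of the $\gamma_q,\gamma'_q$ whose coefficients form a unit
vector has norm 1. So the squares of their expectations sum to at most 1 (see
also \cite{WW}). Hence
\[
 |f'|\le N,\qquad\int_0^{2\pi}f'^2\le\pi N,\qquad\int_0^{2\pi}f^2\le\pi/N .
\]
On an interval of length $s$, the variance of $f$ is at most $s^2$ times the
mean of $f'^2$. It is also at most the mean of $f^2$. Thus
\[
 E\big[(f-E[f|\xi_j])^2\,\big|\,\xi_{j-1}\big]
 \le\pi\min\Big(N^2s^2,\ \frac{Ns^2}w,\ \frac1{Nw}\Big).
\]
Apply joint convexity, and use (\ref{eq:chi}) with $W\ge I/2$ in each sector.
Summing over the powers of two $N$, we get
\begin{align*}
 E[D_M(\sigma_j\|\rho_\theta)\,|\,\xi_{j-1}]
 &\le C\Big(s^2\!\!\sum_{N\le1/w}\!\!N^{2-\alpha}
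 +\frac{s^2}w\!\sum_{1/w<N\le1/s}\!\!\!N^{1-\alpha}
 +\frac1w\sum_{N>1/s}\!N^{-1-\alpha}\Big)\\
 &\le Cs^\alpha(s/w)^\lambda .
\end{align*}
For $\alpha\ne1$ all three sums are geometric. For $\alpha=1$ the middle sum
equals $\log_2(w/s)$, which is absorbed because $\lambda<1$. By
(\ref{eq:scales}), the result is at most $C/n$. Lemma \ref{lem:elim} with
$\zeta=2^{-L_k}/4$ gives $R(n,1,k)\ge c\delta_k^2$.
\eop

\subsection{Proof of Proposition \ref{prop:qubit}}
Let $l$ be the least positive integer with $l^28^{-l}\le1/n$. Then $s=s_l$ is
at least $c(n\log^2n)^{-1/3}$. Let $\theta$ be uniform on the upper halves of
the $N_l$ rising edges of size $s$. Let $\xi_1$ label the edge, and let
$\sigma_1$ be the state at its top.

For any qubit state $\omega$ there are $\varrho\in[0,1]$ and $x_0$ such that
\[
 2\tr\omega\rho(x,y)=1-\varrho\cos y\cos(x-x_0)
 \ge c\big(y^2+{\rm dist}(x,x_0+2\pi\mathbb Z)^2\big).
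\]
Along an edge the left side changes by at most $s^2$, and $y\ge s/2$ on the
upper half. The edges are $2s$ apart. So the integrand of (\ref{eq:chi}),
summed over the edges, is at most
$C\sum_{i\ge0}s^4/(s^2+i^2s^2)\le Cs^2$. Hence
$E\,D_M(\sigma_1\|\rho_\theta)\le Cs^2/N_l\le C/n$. Apply Lemma
\ref{lem:elim} with $\zeta=s/8$.
\eop

\section{Discussions}\label{sec:disc}
We have determined, up to constant factors, the worst MSE over models of
order $\alpha<2$ for every number of stages and every block size. The
two-stage method can fail even in the rate once differentiability is dropped.
About $\log\log n/\log(1+\alpha)$ stages take its place.

The size of the quantities $J^S_{\theta,\delta}$ and $J^R_{\theta,\delta}$ of
\cite{TM} does not reveal this effect. In the staircase model, replace the
$A_{e,a}$ by the matrices $\sigma_z$ of distinct qubits. These quantities
change only by constant factors, but the model now commutes and one stage is
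enough. What matters is whether the observables suited to different values of
$\theta$ can be measured together.

Several points remain open. For general models of order 2 and shift models of
order 1, our theorems identify $\kappa$ only as a supremum, and so do not give
the MSE up to a constant. For shift models, the lower bound is proved only for
$m=1$. Finally, the upper bounds are sharp for the worst model in each class.
We do not have a formula for the $k$-stage rate of an arbitrary given model.

\end{document}
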